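# SHARP FIXED-HORIZON RESIDUAL BOUNDS FOR THE FORWARD-BACKWARD ALGORITHM WITH RESTARTED PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much a given number of perturbations can speed up the iteration of an averaged operator $T$ on a real Hilbert space. This covers the forward-backward algorithm for the split monotone variational inclusion problem. Suppose that the number $N$ of iterations is fixed in advance and that $T$ has a fixed point within distance $R$ of the initial point. With at most $K$ perturbations, each a restart from an average of recent iterates, we obtain
$$\|x_N-Tx_N\|=O\big(RN^{-1+2^{-K-1}}\big).$$
In infinite dimensions we prove a matching lower bound for all deterministic rules that use $K$ perturbations and observe $T$ only through the iterates. The constants are independent of $N$ and $K$, so in this setting $\log_2\log_2N+O(1)$ perturbations are necessary and sufficient for the optimal order $R/N$. For any fixed $b>1$, perturbations of total norm $bR$ suffice, whereas for $b<1$ the worst-case order remains $N^{-1/2}$. Up to a logarithmic factor, the same bounds hold for the geometric step sizes of superiorization with $K$ adaptively timed restarts, provided that the first restarted step size exceeds $R$.

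**Keywords.** Forward-backward algorithm; Split monotone variational inclusion problem; Superiorization; Restarted perturbations; Iteration complexity.

## 1. Introduction

Consider two real Hilbert spaces $H_1,H_2$ and a bounded linear operator $A:H_1\to H_2$. For $i=1,2$, suppose that $B_i:H_i\to2^{H_i}$ is maximal monotone and that $C_i:H_i\to H_i$ is $\nu_i$-inverse strongly monotone. The split monotone variational inclusion problem (SMVIP) asks for $x^*\in H_1$ with
$$0\in(B_1+C_1)x^*\quad\text{and}\quad 0\in(B_2+C_2)Ax^*. \tag{1.1}$$
Its special cases include the monotone inclusion problem and the split feasibility problem of Censor and Elfving [1].

The basic method for (1.1) is the forward-backward algorithm of Moudafi [2],
$$x_{n+1}=Tx_n,\qquad T=U_1\big(I+\gamma A^*(U_2-I)A\big),\qquad U_i=J_\lambda^{B_i}(I-\lambda C_i), \tag{1.2}$$
where $J^B_\lambda=(I+\lambda B)^{-1}$. It is usually stopped when the residual $\|x_n-Tx_n\|$ is small. If a solution lies within distance $R$ of $x_0$, the residual after $N$ iterations is $O(R/\sqrt N)$. This order is attained already when $T$ is a resolvent [3].

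Faster methods can be written as perturbations of (1.2):
$$y_n=x_n+e_n,\qquad x_{n+1}=Ty_n. \tag{1.3}$$
The choice $e_n=(x_0-x_n)/(n+1)$ is Halpern's iteration, whose residual is $O(R/N)$ by the work of Sabach and Shtern [4] and Lieder [5]. Kim [6] and Boţ and Nguyen [7] reached this order with inertial terms. Park and Ryu [8] proved an exactly matching lower bound for deterministic methods. These accelerated methods modify essentially every iteration, and Halpern's perturbations can have total norm of order $R\log N$.

The superiorization method [9] allows much less. Its perturbations are $e_n=\beta_nv_n$, where $\|v_n\|\le1$ and $\{\beta_n\}$ is summable, typically $\beta_n=ac^n$ with $c\in(0,1)$. Since such steps die out quickly, Aragón-Artacho et al. [10] proposed restarting them at times $0=n_0<n_1<n_2<\cdots$, which leads to
$$\|e_n\|\le ac^{\,r+n-n_r}\qquad(n_r\le n<n_{r+1}). \tag{1.4}$$
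Zheng and Guo [11] applied this device to a scaled inertial viscosity variant of (1.2). They proved that convergence is preserved, and they observed in experiments that restarts reduce the number of iterations. This raises a quantitative question: can a few restarts improve the worst-case rate, and if so, how much is each one worth?

Several related results are available. Martin and Belgioioso [12] learn summable perturbations to improve average-case performance, and analyze them under metric subregularity. Applegate et al. [13] restart primal-dual methods from ergodic averages and obtain optimal linear rates for sharp problems. For gradient descent, Liu [14] shows that terminal postprocessing saves only a bounded number of iterations, while periodic extrapolation improves the constant in the gradient norm bound. We know of no earlier result that determines the effect of a fixed number of perturbations for general averaged operators.

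We answer the question for every averaged operator with a fixed point, without any regularity assumption, when the horizon $N$ is given.

1. With $K$ perturbations, the residual can be made $O(RN^{-1+2^{-K-1}})$ (Theorem 3.2). A single perturbation raises the exponent from $1/2$ to $3/4$, and each further one halves the remaining gap to $1$.
2. In infinite dimensions, no deterministic rule that observes only the iterates does better, however large its $K$ perturbations are (Theorem 3.5). The two bounds match uniformly in $K$, so the optimal order $R/N$ takes $\log_2\log_2N+O(1)$ perturbations (Corollary 3.6).
3. In the same setting, if $ac>R$ and the restart times may be chosen adaptively, then $1-2^{-K-1}$ is the exact exponent for (1.4) with $K$ restarts (Corollary 3.7).
4. The threshold for the total norm of the perturbations is $R$ (Theorem 3.2 and Example 4.1).

Our basic algorithm is (1.2), without the additional terms of [11]. We choose the perturbations for speed, and they need not decrease a prescribed target function.

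The upper bound uses Zarantonello's inequality [15], a standard tool in the nonlinear ergodic theory that began with Baillon [16]. The idea that late averages of an orbit almost commute with $T$ appears in Bruck [17]. The lower bound uses the resisting oracle method of Nemirovsky and Yudin [18]. Doubly exponential schedules like ours occur, for a different reason, in batched bandit problems [19].

Section 2 collects the tools. Section 3 presents the algorithm, the two bounds and their consequences for superiorization. Section 4 contains examples, and Section 5 concludes.

## 2. Preliminaries

Throughout, $H$ is a real Hilbert space, $x_0\in H$ is the initial point and $R>0$.

**Definition 2.1.** For an integer $\sigma\ge1$, let $\mathcal T_\sigma(R)$ be the class of maps $T:H\to H$ that have a fixed point $p$ with $\|x_0-p\|\le R$ and satisfy
$$\|(x-Tx)-(y-Ty)\|^2\le\sigma\big(\|x-y\|^2-\|Tx-Ty\|^2\big)\qquad(x,y\in H). \tag{2.1}$$

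Such maps are non-expansive. An $\alpha$-averaged map satisfies (2.1) whenever $\sigma\ge\alpha/(1-\alpha)$, and the case $\sigma=1$ is firm non-expansiveness [20].

**Definition 2.2.** A set $G\subset H\times H$ is *monotone* if $\langle x-x',g-g'\rangle\ge0$ for all $(x,g),(x',g')\in G$.

**Lemma 2.3.** ([2], [20]) *Suppose that (1.1) has a solution, $0<\lambda<2\min\{\nu_1,\nu_2\}$, $\gamma>0$ and $\gamma\|A\|^2<1$. Then the operator $T$ in (1.2) is averaged, and its fixed points are the solutions of (1.1).*

**Lemma 2.4.** ([20], [21]) *Every monotone set $G$ is contained in the graph of a maximal monotone operator. The resolvents $(I+B)^{-1}$ of maximal monotone operators are exactly the firmly non-expansive maps $H\to H$. In particular, for every $y\in H$ there is a pair $(x,g)$ such that $x+g=y$ and $G\cup\{(x,g)\}$ is monotone.*

**Lemma 2.5.** ([15], [20]) *Let $w_j\ge0$ be finitely many weights with sum $1$. For points $z_j\in H$, define the mean $u=\sum_jw_jz_j$ and the variance $V=\sum_jw_j\|z_j-u\|^2$.*

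(i) *For every $y\in H$, $\sum_jw_j\|z_j-y\|^2=V+\|u-y\|^2$. Also, $V=\sum_{i<j}w_iw_j\|z_i-z_j\|^2$.*

(ii) *If $F$ is non-expansive and $u',V'$ are the mean and variance of the points $Fz_j$, then $\|Fu-u'\|^2\le V-V'$.*

Part (ii) follows from (i), since $V'+\|Fu-u'\|^2=\sum_jw_j\|Fz_j-Fu\|^2\le V$.

**Lemma 2.6.** *If $T\in\mathcal T_\sigma(R)$, then $\|T^Nx_0-T^{N+1}x_0\|^2\le\sigma R^2/(N+1)$.*

This classical bound follows by summing (2.1) along the orbit with $y=p$, because the residuals are nonincreasing.

## 3. Algorithms and the Complexity Analyses

Subsection 3.1 gives the algorithm and its upper bound. Subsection 3.2 proves the lower bound, and Subsection 3.3 combines the two.

### 3.1. The forward-backward algorithm with averaging restarts

The algorithm iterates $T$ until the variance of a sliding window of iterates has almost stopped decreasing. It then restarts from the mean of the window and repeats with a much shorter window.

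Fix integers $N\ge1$, $K\ge0$, $\sigma\ge1$ and a number $\delta\in(0,\frac12]$. If $N<19\sigma$, put $L=0$. Otherwise, let $M$ be the largest power of $4$ with $19\sigma M\le N$, and let $\tau$ be the smallest power of $2$ with $\tau\ge\max\{5/\delta,\,M^{2^{-K-1}}\}$. For $r\ge0$, put
$$m_r=M\,8^{-r-1}\tau^{-2^r},\qquad \ell_r=4^r\Big(\frac{m_r}{m_{r+1}}\Big)^2,\qquad L=\min\{r:m_r\le\sqrt M\}. \tag{3.1}$$
Then $L\le K$, and
$$m_{r+1}=8^rm_r^2/M,\qquad \ell_rm_{r+1}=2^{-r}M. \tag{3.2}$$
If $L\ge1$, it follows that $m_0>\dots>m_L>1$ are powers of $2$ and that the $\ell_r$ are positive integers.

Stage $r$, for $0\le r<L$, uses a window length $d$ and weights $w_0\ge\dots\ge w_{d-1}>0$ with sum $1$:

- for $r=0$, $d=\tau m_0$ and $w_j$ is proportional to $(1-1/m_0)^j$;
- for $r\ge1$, $d=m_r$ and $w_j=1/m_r$.

For an orbit $z_t=T^tz$ and $t\ge d-1$, write
$$u_t=\sum_{j=0}^{d-1}w_jz_{t-j},\qquad V_t=\sum_{j=0}^{d-1}w_j\|z_{t-j}-u_t\|^2.$$

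> **Algorithm with averaging restarts (AlgAR)**
>
> 1. Set $z=x_0$.
> 2. For $r=0,\dots,L-1$, using the weights of stage $r$ and $k=m_{r+1}$:
>    - Compute $z_t=T^tz$ for $t=1,2,\dots$, and stop at the first $t\in\{d-1+k,\ d-1+2k,\dots\}$ with $V_{t-k}-V_t\le V_{d-1}/\ell_r$.
>    - Add the perturbation $u_{t-k}-z_t$ to the current iterate $z_t$; that is, set $z=u_{t-k}$.
> 3. Iterate $T$ from $z$ until $T$ has been evaluated $N$ times in all. The last iterate is $x_N$.

This is an instance of (1.3). It does not use the value of $R$.

**Assumption 3.1.** The operator $T$ belongs to $\mathcal T_\sigma(R)$.

Under the hypotheses of Lemma 2.3, the operator (1.2) satisfies this assumption for a suitable $\sigma$, with $R$ any upper bound on the distance from $x_0$ to the solution set.

**Theorem 3.2.** *Under Assumption 3.1, AlgAR uses at most $K$ perturbations and gives*
$$\|x_N-Tx_N\|\le 2^{16}\sigma\,\frac RN\,\max\Big\{N^{2^{-K-1}},\ \frac5\delta\Big\}. \tag{3.3}$$
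*The first perturbation has norm at most $(1+\delta)R$, and for $r\ge2$ the $r$-th has norm at most $\delta^{r-1}R$. In particular, $\sum_n\|e_n\|\le(1+3\delta)R$.*

*Proof.* The closed ball with center $p$ and radius $R$ is convex and invariant under $T$, so it contains every point of the algorithm. If $N<19\sigma$, then (3.3) follows from $\|x_N-Tx_N\|\le2R$. Otherwise $M>N/(76\sigma)$ and $\tau\le2\max\{5/\delta,N^{2^{-K-1}}\}$. Hence (3.3) will follow from
$$\|x_N-Tx_N\|\le\frac{40R}{m_0}=\frac{320R\tau}{M}. \tag{3.4}$$
If $L=0$, Lemma 2.6 bounds the residual by $R/\sqrt M\le R/m_0$. We therefore assume $L\ge1$ and define
$$\Delta(z,m)=\max_{0\le j\le m}\|T^jz-z\|.$$

*Step 1: the effect of one restart.* Consider stage $r$, started at $z$, and write $\Delta=\Delta(z,d)$. Non-expansiveness gives $\|z_t-z_{t-j}\|\le\Delta$ for $j\le\min\{d,t\}$. Thus $\|u_t-z_t\|\le\Delta$ and $V_t\le\Delta^2$. With $w_d=0$ we have
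$$u_{t+1}-u_t=\sum_{j=1}^d(w_{j-1}-w_j)(z_{t+1}-z_{t+1-j}),$$
and so
$$\|u_{t+1}-u_t\|\le w_0\Delta. \tag{3.5}$$
Lemma 2.5(ii), applied to $F=T^i$, gives
$$\|T^iu_t-u_{t+i}\|^2\le V_t-V_{t+i}. \tag{3.6}$$
In particular, $V_t$ is nonincreasing.

The stopping test cannot fail $\ell_r$ times, since the variance would then become negative. So the stage stops at some $t\le d-1+\ell_rk$. For this $t$ and $0\le i\le k$, inequalities (3.5) and (3.6) yield
$$\|T^iu_{t-k}-u_{t-k}\|\le\sqrt{V_{t-k}-V_t}+iw_0\Delta.$$
The new starting point $z^+=u_{t-k}$ therefore satisfies
$$\Delta(z^+,k)\le\big(\ell_r^{-1/2}+kw_0\big)\Delta,\qquad \|z^+-z_t\|\le\|u_t-z_t\|+kw_0\Delta. \tag{3.7}$$

*Step 2: the effect of all restarts.* Let $z^{(r)}$ be the starting point after $r$ restarts, and put $\Delta_r=\Delta(z^{(r)},m_r)$ for $1\le r\le L$.

In stage $0$, write $\rho=1-1/m_0$. Then $\rho^d\le e^{-\tau}\le\frac12$, so $w_0=(1-\rho)/(1-\rho^d)\le2/m_0$. Also $\Delta\le2R$. By (3.1) and (3.7),
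$$\frac{\Delta_1}{m_1}\le\frac{6R}{m_0},\qquad \frac{\Delta_{r+1}}{m_{r+1}}\le(1+2^{-r})\frac{\Delta_r}{m_r}\quad(1\le r<L).$$
Since $\prod_{r\ge1}(1+2^{-r})\le e$, we obtain
$$\Delta_r\le20R\,\frac{m_r}{m_0}\le20R(8\tau)^{-r}\qquad(1\le r\le L). \tag{3.8}$$
By (3.2), stage $r$ uses at most $(8^{-r-1}+2^{-r})M$ evaluations of $T$. The stages together use at most $3M$. At least $16\sigma M\ge16\sigma m_L^2$ evaluations remain.

*Step 3: the last run.* Let $z_i=T^iz^{(L)}$, $g_i=z_{i+1}-z_i$ and $s_i=\|g_i\|$. By (2.1),
$$\|g_{i+1}-g_i\|^2\le\sigma(s_i^2-s_{i+1}^2).$$
Summation by parts gives
$$jg_{i+j}=z_{i+j}-z_i+\sum_{l=1}^jl\,(g_{i+l}-g_{i+l-1}).$$
For $1\le j\le m_L$, the Cauchy–Schwarz inequality now shows that
$$js_{i+j}\le\Delta_L+\sqrt{\sigma j^3(s_i^2-s_{i+j}^2)}.$$
Thus $s_{i+j}>2\Delta_L/j$ forces $s_i^2-s_{i+j}^2>\Delta_L^2/(\sigma j^3)$. It follows that
$$s_i\le4\Delta_L/j\quad\Longrightarrow\quad s_{i+12\sigma j^2}\le2\Delta_L/j. \tag{3.9}$$
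Indeed, if the conclusion failed, summing over $12\sigma j$ consecutive blocks of length $j$ would give $s_i^2>16\Delta_L^2/j^2$.

Start from $s_0\le\Delta_L$ and apply (3.9) for $j=1,2,4,\dots,m_L$. After at most $16\sigma m_L^2$ iterations, the residual is at most $2\Delta_L/m_L$, and it does not increase afterwards. Together with (3.8), this proves (3.4).

*Step 4: the size of the perturbations.* For $r\ge1$, (3.7) and (3.8) bound the perturbation at the end of stage $r$ by
$$2\Delta_r\le40R(8\tau)^{-r}\le(5/\tau)^rR\le\delta^rR.$$

In stage $0$, put $D_j=\|z_{t-j}-z_t\|^2\le4R^2$. Non-expansiveness gives $\|z_{t-i-j}-z_{t-i}\|^2\ge D_j$. Since $w_j=w_0\rho^j$ and $w_0/(1-\rho^2)\ge\frac12$, Lemma 2.5(i) yields
$$V_t\ge\sum_{j=0}^{d-1}D_j\sum_{i=0}^{d-1-j}w_iw_{i+j}\ge\frac12\sum_{j=0}^{d-1}w_jD_j\big(1-\rho^{2(d-j)}\big).$$
Moreover, $\sum_jw_j\rho^{2(d-j)}=\rho^{d+1}\le e^{-\tau}$. Lemma 2.5(i) also gives $V_t\le R^2$ and
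$$\|u_t-z_t\|^2=\sum_jw_jD_j-V_t\le V_t+4e^{-\tau}R^2\le(1+4e^{-\tau})R^2.$$
By (3.7), the first perturbation has norm at most
$$(1+2e^{-\tau})R+\frac{4Rm_1}{m_0}\le\Big(1+\frac3\tau\Big)R\le(1+\delta)R.$$
The bound on the total norm follows because $\delta\le\frac12$. $\square$

**Remark 3.3.** (i) If the iteration continues without perturbations after step $N$, it converges weakly to a fixed point, since $T$ is averaged [20].

(ii) The restart times can be fixed in advance. Run stage $r$ for its full $d-1+\ell_rm_{r+1}$ iterations and then move to the same point $u_{t-k}$. Estimate (3.3) still holds, but the perturbations are then only guaranteed to have norm at most $2R$ each.

### 3.2. The lower bound

To cover the step sizes (1.4), we allow short bursts of arbitrary perturbations, with very small perturbations between them.

**Definition 3.4.** A *strategy* is a deterministic rule that selects $e_n$ in (1.3) as a function of $x_0,\dots,x_n$, for $0\le n<N$. It may depend on $N$, $K$, $R$, $\sigma$ and any other data fixed before $T$ is chosen, such as a target function.

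For an integer $q\ge1$, a strategy has *type $(K,q)$* if, for every $T\in\mathcal T_1(R)$, the set
$$\{n:\ q\le n<N,\ \|e_n\|>RN^{-3}\}$$
can be covered by $K$ blocks of $q$ consecutive integers.

We put $e_N=0$ and $y_N=x_N$.

**Theorem 3.5.** *Let $H$ be infinite-dimensional, and let $N\ge1$, $K\ge0$, $q\ge1$. For every strategy of type $(K,q)$ there is $T\in\mathcal T_1(R)$ such that*
$$\|y_n-Ty_n\|\ge2^{-21}q^{-4}R\,N^{-1+2^{-K-1}}\qquad(0\le n\le N). \tag{3.10}$$
*This $T$ is the operator (1.2) of an instance of (1.1) with $H_1=H$.*

*Proof.* By Lemma 2.4, any $T\in\mathcal T_1(R)$ equals $(I+B)^{-1}$ for a maximal monotone $B$. Taking $B_1=B/\lambda$, $C_1=0$ and $B_2=C_2=0$ gives the last assertion. We may assume $x_0=0$. Put
$$\mu=\frac1{8N},\qquad \tau=(8N)^{2^{-K-1}},\qquad \Lambda=2^{12}q^2.$$

Suppose first that $\tau<\Lambda$. Then the classical bound of order $R/N$ suffices (compare [8]), and we recall its proof. Once $y_n$ is known, choose a unit vector $v_{n+1}$ orthogonal to $v_1,\dots,v_n,y_0,\dots,y_n$. With $\eta=R/\sqrt{N+1}$, set
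$$Tx=\frac12\Big(x+\eta v_1+\sum_{i=1}^N\langle x,v_i\rangle v_{i+1}\Big).$$
This is consistent, since $Ty_n$ involves only $v_1,\dots,v_{n+1}$. The map is firmly non-expansive and fixes $p=\eta\sum_{i=1}^{N+1}v_i$, which has norm $R$. Since $\langle y_n-Ty_n,p\rangle=-\eta^2/2$, every residual is at least $R/(2N+2)$. This implies (3.10).

From now on let $\tau\ge\Lambda$, and define
$$\omega_r=\frac{\mu\,\tau^{2^r}}{4^r\Lambda}\quad(0\le r\le K),\qquad s_0=\frac{R\omega_0}{10q^2}.$$
Then $\mu\le\omega_0$, $\omega_{r+1}\ge2\omega_r$ and $\omega_K^2\le\mu$. From $\sqrt{8N}\ge\Lambda$ we get $N\ge2560q^2$, and hence
$$RN^{-3}\le\mu s_0/4. \tag{3.11}$$
We will answer the queries $y_0,\dots,y_N$ one at a time and define $T$ at the end.

*Step 1: the state of the construction.* Fix a linear isometry $S$ of $H$ with $S^*=-S$; one is obtained by pairing the vectors of an orthonormal basis. A state at level $r$ consists of:

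- the finite set $\mathcal D$ of pairs $(x_{i+1},\,y_i-x_{i+1})$ given by the answers so far;
- an orthogonal decomposition $H=E_0\oplus\dots\oplus E_r$ into $S$-invariant subspaces, of which only $E_r$ is infinite-dimensional;
- a point $p\in H$ and a number $s>0$.

Let $Q$ be the linear operator equal to $(\mu I+\omega_iS)^{-1}$ on $E_i$. Then
$$\langle Qh,h\rangle\ge\kappa_r\|h\|^2\ \text{ with }\ \kappa_r=\frac{\mu}{2\omega_r^2}\ge\frac12,\qquad \|I+Q^{-1}\|\le1+2\mu. \tag{3.12}$$
In particular, the set
$$\Gamma=\{(p+Qh,\,h):\|h\|\le s\}$$
is monotone. We say that the state has *margin* $\varepsilon$ if
$$\langle x-z,\,g-h\rangle\ge\varepsilon\qquad\text{for all }(x,g)\in\mathcal D,\ (z,h)\in\Gamma.$$
The state is *admissible* if $\mathcal D\cup\Gamma$ is monotone and $\|g\|\ge s$ for all $(x,g)\in\mathcal D$. A positive margin forces $\|g\|>s$, since otherwise we could take $h=g$.

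In an admissible state, every $(x,g)\in\mathcal D$ and every $h$ with $\|h\|<s$ satisfy
$$\langle x-p-Qh,\,g-h\rangle\ge\kappa_r(s-\|h\|)\,\|g-h\|. \tag{3.13}$$
To see this, let $t_*=(s-\|h\|)/\|g-h\|\in(0,1]$. For $0<t<t_*$, the vector $h+t(g-h)$ has norm at most $s$. Monotonicity at this vector gives, after division by $1-t$,
$$\langle x-p-Qh,\,g-h\rangle\ge t\,\langle Q(g-h),\,g-h\rangle.$$
Letting $t\uparrow t_*$ proves (3.13).

We start at level $0$ with $\mathcal D=\emptyset$, $E_0=H$, $p=0$ and $s=s_0$. Burst $0$ consists of the indices $0,\dots,q-1$. Whenever an index outside the earlier bursts has $\|e_n\|>RN^{-3}$, it opens the next burst of $q$ consecutive indices. All other indices are called *quiet*. We stop the construction if burst $K+1$ is about to open.

Below, $s$ is multiplied by $1-4\mu$ at each quiet index and by $1-2^{-r-1}$ when burst $r\ge1$ opens. It is otherwise unchanged. There are at most $N$ quiet indices, so throughout
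$$s_0/4\le s\le s_0. \tag{3.14}$$

*Step 2: a quiet index.* By Lemma 2.4, choose $(x,g)$ with $x+g=y_n$ such that $\mathcal D\cup\Gamma\cup\{(x,g)\}$ is monotone. We claim that $\|g\|\ge(1-4\mu)s$.

We may assume $\|g\|<s$. Monotonicity at $h=g+tv$, with $v$ arbitrary and $t\downarrow0$, gives $x=p+Qg$. Hence $y_n=p+Qh$ for $h=(I+Q^{-1})g$.

The previous answer is a pair $(x_n,g')\in\mathcal D$, and $x_n-p-Qh=-e_n$. If $\|h\|<s$, applying (3.13) to this pair gives $\kappa_r(s-\|h\|)\le\|e_n\|$. In either case, (3.11), (3.12) and (3.14) give
$$\|h\|\ge s-2\|e_n\|\ge(1-2\mu)s.$$
Therefore $\|g\|\ge\|h\|/(1+2\mu)\ge(1-4\mu)s$, as claimed.

We answer $x_{n+1}=x$, add $(x,g)$ to $\mathcal D$ and multiply $s$ by $1-4\mu$. The state remains admissible.

*Step 3: opening burst $r\ge1$.* Replace $s$ by $s'=(1-2^{-r-1})s$. By (3.13) at level $r-1$, the resulting state has margin
$$\kappa_{r-1}(s-s')^2=\frac{\mu s^2}{2\cdot4^{r+1}\omega_{r-1}^2}=\frac{32q^2s^2}{\omega_r}.$$

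Next, split the infinite-dimensional space $E_{r-1}$ into two parts. The new $E_{r-1}$ is spanned by the $E_{r-1}$-components of $p$ and of all vectors occurring in $\mathcal D$, together with their images under $S$. Its orthogonal complement in the old space is $E_r$.

This changes $Q$ only on $E_r$, and the margin is preserved. Indeed, let $h=h_1+h_2$ with $h_1\perp E_r$ and $h_2\in E_r$. For $(x,g)\in\mathcal D$,
$$\langle x-p-Qh,\,g-h\rangle=\langle x-p-Qh_1,\,g-h_1\rangle+\langle Qh_2,h_2\rangle,$$
and the last term is nonnegative.

Since $32q^2\ge4(q+1)(q+2)$, burst $r$ begins in an admissible state with margin
$$4(q+1)(q+2)s^2/\omega_r, \tag{3.15}$$
where $s$ now denotes the new radius. This also holds for burst $0$, because $\mathcal D$ is then empty.

*Step 4: an index inside burst $r$.* Write $\omega=\omega_r\le1$, and suppose that the margin is $4j(j+1)s^2/\omega$ for an integer $j\ge2$. We show how to answer an arbitrary query $y_n$ and retain the margin $4j(j-1)s^2/\omega$. With $\xi=2js/\omega$, these two margins are $\omega\xi^2+2\xi s$ and $\omega\xi^2-2\xi s$.

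Choose a unit vector $v\in E_r$ orthogonal to $y_n$, to $p$ and to all vectors occurring in $\mathcal D$. For $(z,h)\in\Gamma$ we have
$$|\langle z,v\rangle|\le s/\omega,\qquad|\langle h,v\rangle|\le s. \tag{3.16}$$
Consider the translate $\Gamma'=\Gamma+(\xi v,-\omega\xi v)$. For $(x,g)\in\mathcal D$ and $(z,h)\in\Gamma$,
$$\begin{aligned}\langle x-z-\xi v,\ g-h+\omega\xi v\rangle&=\langle x-z,g-h\rangle-\omega\xi\langle z,v\rangle+\xi\langle h,v\rangle-\omega\xi^2\\&\ge0.\end{aligned}$$
Thus $\mathcal D\cup\Gamma'$ is monotone. By Lemma 2.4, choose $(\hat x,\hat g)$ with $\hat x+\hat g=y_n$ such that $\mathcal D\cup\Gamma'\cup\{(\hat x,\hat g)\}$ is monotone.

We answer $x_{n+1}=\hat x$, add $(\hat x,\hat g)$ to $\mathcal D$ and replace $p$ by $p+(1+\omega)\xi v$. To check the new margin, let $(z,h)$ belong to the old $\Gamma$. For an old pair $(x,g)$, (3.16) gives
$$\langle x-z-(1+\omega)\xi v,\ g-h\rangle\ge\langle x-z,g-h\rangle-2\xi s\ge\omega\xi^2.$$
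For the new pair, we use $y_n\perp v$ and obtain
$$\begin{aligned}\langle\hat x-z-(1+\omega)\xi v,\ \hat g-h\rangle
&=\langle\hat x-z-\xi v,\ \hat g-h+\omega\xi v\rangle-\omega\xi\langle y_n-z-h-\xi v,\ v\rangle\\
&\ge\omega\xi^2+\omega\xi\langle z+h,v\rangle\\
&\ge\omega\xi^2-2\xi s.\end{aligned}$$
This is the required margin. It is positive, so the new state is admissible. By (3.15), we can treat the whole burst by taking $j=q+1,q,\dots,2$.

*Step 5: the operator.* The point $p$ changes only in Step 4, where $\|p\|^2$ increases by $(1+\omega)^2\xi^2\le64q^2s_0^2/\omega_r^2$. So at all times
$$\|p\|^2\le64q^3s_0^2\sum_{r=0}^K\omega_r^{-2}\le\frac{256q^3s_0^2}{3\omega_0^2}\le R^2.$$
When the construction ends, extend $\mathcal D\cup\Gamma$ to a maximal monotone operator $B$ and put $T=(I+B)^{-1}$. Since $(p,0)\in\Gamma$, we have $T\in\mathcal T_1(R)$. Running the strategy on $T$ reproduces all our queries and answers.

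If burst $K+1$ had been about to open, this run would have $K+1$ indices in $[q,N)$, at mutual distances at least $q$, with $\|e_n\|>RN^{-3}$. That is impossible for a strategy of type $(K,q)$. Hence all queries were answered. Admissibility and (3.14) give
$$\|y_n-Ty_n\|\ge\frac{s_0}4=\frac{R\tau}{320\cdot2^{12}q^4N}\qquad(0\le n\le N),$$
which implies (3.10). $\square$

### 3.3. The optimal number of perturbations and superiorization with restarts

Define the minimax residual
$$\mathcal E(N,K)=\inf\ \sup_{T\in\mathcal T_\sigma(R)}\|x_N-Tx_N\|,$$
where the infimum is over strategies that use at most $K$ nonzero perturbations for every $T\in\mathcal T_\sigma(R)$.

**Corollary 3.6.** *Let $H$ be infinite-dimensional. For all $N\ge1$ and $K\ge0$,*
$$2^{-21}R\,N^{-1+2^{-K-1}}\le\mathcal E(N,K)\le2^{20}\sigma R\,N^{-1+2^{-K-1}}.$$
*For fixed $\sigma$ and $K=K(N)$, we have $\mathcal E(N,K)=O(R/N)$ if and only if $K\ge\log_2\log_2N-O(1)$.*

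*Proof.* Apply Theorem 3.2 with $\delta=\frac12$ and Theorem 3.5 with $q=1$, noting that $\mathcal T_1(R)\subset\mathcal T_\sigma(R)$. The factor $N^{2^{-K-1}}$ is bounded exactly when $2^{-K}\log_2N$ is bounded. $\square$

Now let $\mathcal E_{a,c}(N,K)$ be the corresponding minimax residual over strategies that obey (1.4) with at most $K$ restarts after $n_0=0$. Every iteration may be perturbed, and the restart times may depend on the iterates. An inner loop of several geometric steps per iteration, as in [10] and [11], is covered by replacing $a$ with $a/(1-c)$.

**Corollary 3.7.** *Let $H$ be infinite-dimensional, $c\in(0,1)$ and $ac>R$. There are $c_1,c_2>0$, depending only on $a/R$, $c$ and $\sigma$, such that for all $N\ge2$ and $K\ge0$,*
$$\frac{c_1R}{(\log N)^4}\,N^{-1+2^{-K-1}}\le\mathcal E_{a,c}(N,K)\le c_2R\,N^{-1+2^{-K-1}}.$$
*The lower bound holds for every $a>0$.*

*Proof.* Run AlgAR with $\delta=\min\{\frac12,\,c,\,ac/R-1\}$, and let $n_r$ be the time of its $r$-th perturbation. By Theorem 3.2, this perturbation has norm at most $ac^r$. All other $e_n$ vanish, so (1.4) holds and (3.3) gives the upper bound.

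For the lower bound, put
$$q=\max\Big\{1,\Big\lceil\frac{\log(aN^3/R)}{\log(1/c)}\Big\rceil\Big\}.$$
Under (1.4), $\|e_n\|\le RN^{-3}$ once $q$ iterations have passed since the latest $n_r$. The strategy thus has type $(K,q)$, and Theorem 3.5 applies. $\square$

**Remark 3.8.** The timing of the restarts matters. With a fixed restart period $W$, condition (1.4) gives $\|e_n\|\le ac^{\lfloor n/W\rfloor}$. For fixed $a$, $c$ and $W$, such a strategy has type $(0,O(\log N))$. In infinite dimensions its worst-case exponent is therefore at most $1/2$, however the directions are chosen.

## 4. Examples

The following examples are analytic and involve no numerical computation.

**Example 4.1.** (The threshold for the total norm.) Let $S$ be the rotation of $\mathbb R^2$ by a right angle, $T=(I+\omega S)^{-1}$ and $\|x_0\|=R$. This is the standard slow example for the proximal point algorithm [3]. With $\rho=(1+\omega^2)^{-1/2}$, we have $\|Tx\|=\rho\|x\|$ and $\|x-Tx\|=\omega\rho\|x\|$.

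Fix $0\le b<1$ and take $\omega=\sqrt{(1-b)/N}$. Any perturbations with $\sum_n\|e_n\|\le bR$ give
$$\|x_N\|\ge(\rho^N-b)R\ge\Big(1-\frac{N\omega^2}2-b\Big)R=\frac{(1-b)R}2.$$
Consequently,
$$\|x_N-Tx_N\|\ge\frac{(1-b)^{3/2}R}{\sqrt{8N}}.$$
This holds for any number of perturbations, even if they are chosen with full knowledge of $T$. In contrast, for every fixed $b>1$, Theorem 3.2 attains the order $R/N$ with total norm at most $bR$.

**Example 4.2.** (Affine operators.) Let $T\in\mathcal T_\sigma(R)$ be affine. Perturb only the last iteration, taking $y_{N-1}=\frac1N\sum_{i=0}^{N-1}T^ix_0$. Then
$$\|x_N-Tx_N\|\le\|y_{N-1}-Ty_{N-1}\|=\frac{\|x_0-T^Nx_0\|}N\le\frac{2R}N.$$
Here one perturbation already gives the order $R/N$. The need for further perturbations in Corollary 3.6 is therefore a nonlinear effect, which the usual affine worst-case examples cannot detect.

**Example 4.3.** (Iteration counts for the SMVIP.) Suppose that (1.1) has a solution within distance $R$ of $x_0$. In (1.2), take $0<\lambda\le\min\{\nu_1,\nu_2\}$ and $\gamma>0$ with $\gamma\|A\|^2\le\frac12$. Then $T$ is a composition of three firmly non-expansive maps. The constants in (2.1) add under composition, by the Cauchy–Schwarz inequality, so $T\in\mathcal T_3(R)$.

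For $0<\varepsilon\le R$, Theorem 3.2 shows that AlgAR reaches a residual of at most $\varepsilon$ with a horizon of order
$$(R/\varepsilon)^{1+1/(2^{K+1}-1)}.$$
By Theorem 3.5, no strategy with $K$ perturbations improves this order when $H_1$ is infinite-dimensional.

TABLE 1. Sharp worst-case orders for $R=1$

| Perturbations $K$ | $0$ | $1$ | $2$ | $3$ | $\lceil\log_2\log_2N\rceil$ |
|---|---|---|---|---|---|
| Residual at horizon $N$ | $N^{-1/2}$ | $N^{-3/4}$ | $N^{-7/8}$ | $N^{-15/16}$ | $N^{-1}$ |
| Iterations for tolerance $\varepsilon$ | $\varepsilon^{-2}$ | $\varepsilon^{-4/3}$ | $\varepsilon^{-8/7}$ | $\varepsilon^{-16/15}$ | $\varepsilon^{-1}$ |

## 5. Conclusion

Suitably timed restarts provably accelerate the forward-backward algorithm for the SMVIP, and the iteration of any averaged operator with a fixed point. For deterministic strategies in infinite dimensions, the best residual at a given horizon $N$ with $K$ perturbations has order $RN^{-1+2^{-K-1}}$. About $\log_2\log_2N$ restarts from averages, of total norm slightly above $R$, reach the order that Halpern's method obtains by modifying every iteration.

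The results concern the fixed-point residual of $T$, and we do not claim optimality for the residuals of the two inclusions in (1.1) taken separately. The numerical constants are not optimized. Lower bounds for randomized strategies and the critical case $b=1$ of Example 4.1 are not settled here.
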